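# On computing the tightest interval-valued state estimator for linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bako and Andrieu gave an integral formula for the tightest open-loop interval estimator of a linear time-invariant system, and turned to relaxations because of its cost. We show how to compute the estimator itself to $k$ guaranteed binary digits. We assume rational data, piecewise polynomial input bounds, and no eigenvalue with positive real part. Let $m$ be the number of lightly damped frequencies, and let $K$ measure the largest number of oscillations of a mode. The running time is $K^{1-1/m}$ times a polynomial in $k$ and the binary length of the data. It is therefore polynomial when $m=1$, which includes all such systems with at most three states. The same bound holds for the tightest estimator that uses finitely many sampled measurements, up to a relaxation of the noise bounds by $2^{-k}$. With four states, the problem is #P-hard. Under the strong exponential time hypothesis, no exponent below one works for all $m$.

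## I. Introduction

An interval estimator returns guaranteed lower and upper bounds on the state of a system whose initial condition and disturbances are known only to lie in boxes [3]. Most designs fix an observer structure and tune it. For example, one can minimize a peak-to-peak gain within a class of positive observers [4], and stable time-invariant interval observers exist for every detectable linear system [5].

Bako and Andrieu [1] identified the best open-loop bounds without fixing a structure. For $\dot x=Ax+Bw$ with $A$ Hurwitz, their Theorem 1 expresses the smallest radius through a convolution with the kernel $|e^{A\tau}B|$. They regard this formula as impractical in general and propose over-approximations. Their sequel [2] treats discrete time, gives a rank test for linear realizability, and intersects the bounds obtained from all stabilizing constant observer gains.

The difficulty lies in the absolute value, since each sign change of the impulse response adds a term. With constant input bounds, evaluating the steady-state radius amounts to computing a peak-to-peak gain, for which certified methods exist in continuous and discrete time [6], [7], [8]. Reachability algorithms can also meet a prescribed error [9]. To our knowledge, all these methods step through the response or enumerate its zeros. Their worst-case cost is thus at least proportional to the number $K$ of oscillations, which can be exponential in the length of the data. Zonotope sparsification [10] gives relative error $\varepsilon$ with a size polynomial in $1/\varepsilon$, which is exponential in the number of digits. On the negative side, deciding nonnegativity of an impulse response is NP-hard when the dimension is unbounded [11]. That result does not cover systems of a fixed order.

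We ask whether the tightest bounds can be computed without visiting every oscillation. For rational data, piecewise polynomial input bounds and no eigenvalue with positive real part, we strengthen [1, Theorem 1] as follows. The parameters $K$ and $m$ are defined in Section II.

- The tightest open-loop bounds can be enclosed within $2^{-k}$ in time $K^{1-1/m}$ times a polynomial (Theorem 1). With at most one lightly damped frequency, in any dimension, the time is polynomial in $k$ and in the binary length of the data, including the horizon.
- The same cost suffices for the tightest bounds given finitely many consistent sampled measurements, up to a relaxation of the noise bounds by $2^{-k}$ (Theorem 2).
- The problem is #P-hard for Hurwitz systems with four states and one constantly bounded input (Theorem 3). Unless #P problems can be solved in polynomial time, three is therefore the largest order, and one the largest number of lightly damped frequencies, for which polynomial time is always possible.
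- Under the strong exponential time hypothesis, $1-1/m$ cannot be replaced by a constant below one (Proposition 2).

Several ingredients come from elsewhere. Interpolating across many periods is the idea of envelope-following integrators [12]. Splitting a sum into arithmetic progressions by Diophantine approximation is classical in number theory, and is used algorithmically in [13]. The duality in Section IV is standard in set-membership estimation [16]. Lemma 3 adapts the reduction of Manders and Adleman [14], and Proposition 2 uses a Chinese remainder encoding as in [15].

**Outline.** Section II states the problem and proves a summation lemma. Sections III and IV treat the open-loop and closed-loop estimators. Section V contains the hardness results, and Section VI concludes.

**Notations.** Absolute values and inequalities of vectors and matrices are entrywise. We write $e_i$ for the $i$-th coordinate vector, $\mathbf 1$ for the vector of ones, $\mathrm i=\sqrt{-1}$, and $a_+=\max(a,0)$. The symbol $\mathrm{poly}$ denotes a quantity bounded by a polynomial in the size of the problem at hand, with absolute degree and coefficients. Running times count bit operations, and all algorithms are deterministic.

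## II. Preliminaries

### A. Estimation problem settings

Consider the system
$$
\dot x(\tau)=Ax(\tau)+Bw(\tau),\qquad x(\tau)\in\mathbb R^n,\quad w(\tau)\in\mathbb R^{n_w}. \tag{1}
$$
A trajectory is *admissible* if $w$ is measurable and
$$
|x(0)-c_x(0)|\le p_x(0),\qquad |w(\tau)-c_w(\tau)|\le p_w(\tau).
$$
By [1, Lemma 1 and Theorem 1], the smallest box containing $x(t)$ for all admissible trajectories is $[\underline x(t),\overline x(t)]=[c_x(t)-p_x(t),\,c_x(t)+p_x(t)]$, where
$$
\begin{aligned}
c_x(t)&=e^{At}c_x(0)+\int_0^t e^{A\tau}B\,c_w(t-\tau)\,d\tau,\\
p_x(t)&=|e^{At}|\,p_x(0)+\int_0^t |e^{A\tau}B|\,p_w(t-\tau)\,d\tau .
\end{aligned}\tag{2}
$$
These identities do not require stability.

**Assumption 1.** The data $A,B,c_x(0),p_x(0)$ and the horizon $t>0$ are rational. On $[0,t]$, the signals $c_w$ and $p_w\ge0$ are piecewise polynomial, given by rational breakpoints and full lists of rational coefficients. No eigenvalue of $A$ has positive real part.

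An *instance* consists of these data and a number of digits $k\ge1$. Its *size* $\ell$ is $k$ plus the binary length of the data.

**Definition 1.** For an eigenvalue $\lambda$ of $A$, let
$$
Q_\lambda=|\operatorname{Im}\lambda|\,\min\{t,\ 1/|\operatorname{Re}\lambda|\},
$$
with $1/0=\infty$, and let $K=1+\max_\lambda Q_\lambda$. Call $\lambda$ *lightly damped* if $Q_\lambda>\ell$. Let $m$ be the number of distinct values of $|\operatorname{Im}\lambda|$ among lightly damped eigenvalues, with $m=1$ if there are none.

Up to a factor $2\pi$, $Q_\lambda$ counts the cycles of a mode within one decay time or within the horizon, whichever is shorter. Note that $m=1$ whenever $n\le3$.

### B. Preliminary material on summation

We first collect standard facts. They follow from root isolation and separation bounds [17] and from polynomial-time computation of the Jordan form [18].

**Lemma 1.**

(a) The complex roots of a nonzero rational polynomial can be approximated within $2^{-k}$ in time polynomial in $k$ and its length.

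(b) For rational $A$, write $e^{A\tau}=\sum_\lambda P_\lambda(\tau)e^{\lambda\tau}$ with matrix polynomials of degree less than $n$. The eigenvalues and coefficients have modulus at most $2^{\mathrm{poly}}$ and can be approximated within $2^{-k}$ in polynomial time.

(c) The real and imaginary parts of the eigenvalues are algebraic numbers of polynomial degree and logarithmic height. They and their rational multiples can be compared exactly in polynomial time, and the nonzero ones have modulus at least $2^{-\mathrm{poly}}$.

We also use that $e^z$, for $\operatorname{Re}z\le0$, can be computed to $k$ digits in polynomial time.

The next lemma sums exponentially many integrals of absolute values in polynomial time. It assumes nothing about the multiplicity of zeros.

**Lemma 2.** Let $P\in\mathbb Q[u,s]$ be given by its full list of coefficients, let $L\ge1$ be an integer, and put $I(u)=\int_0^1|P(u,s)|\,ds$. Then
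$$
\frac1L\sum_{j=0}^{L-1}I(j/L)
$$
can be computed within $2^{-k}$ in time polynomial in $k$, $\log L$ and the length of $P$.

*Proof.* For a single rational $u$, we can compute $I(u)$ to polynomially many digits by locating the roots in $s$ and integrating between them. Put $\eta=2^{-k-2}$.

*Perturbation.* Let $d=\max\{2,1+\deg_sP\}$. Replace $P$ by $P+\eta s^d+c$, with a rational $c\in[0,\eta]$. This changes $I$ by at most $2\eta$. For the new polynomial, set
$$
R(u)=P(u,0)\,P(u,1)\,\operatorname{Disc}_sP(u,s).
$$
At most $d+1$ values of $c$ give $R(0)=0$: two come from the endpoints, and at most $d-1$ from critical values. By trying $d+2$ equally spaced values we ensure $R\not\equiv0$. The polynomial $R$ is computable in polynomial time.

*Analytic continuation.* Let $\mathcal D$ be an open complex disc with center in $[0,1]$ and radius at most $3$, containing no zero of $R$. On $\mathcal D$, the $d$ roots of $P(u,\cdot)$ are distinct holomorphic functions of $u$. Since the leading coefficient is the constant $\eta$, Cauchy's root bound shows that their moduli are at most $2^{\mathrm{poly}}$.

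Along the real diameter of $\mathcal D$, real roots stay real, keep their order and never meet $0$ or $1$. Nonreal roots stay nonreal, and $P(u,0)$ keeps its sign. Let $s_1(u)<\dots<s_r(u)$ be the roots in $(0,1)$, and let $F(u,s)=\int_0^sP(u,s')\,ds'$. On that diameter,
$$
I(u)=\pm\Big[(-1)^rF(u,1)+2\sum_{i=1}^r(-1)^{i-1}F(u,s_i(u))\Big]
$$
with a fixed sign. Hence $I$ extends holomorphically to $\mathcal D$, with a computable bound $|I|\le\Gamma=2^{\mathrm{poly}}$ that does not depend on $\mathcal D$.

*Subdivision.* Approximate the real parts of all zeros of $R$ within $1/L$ by rationals $\zeta_i$. Call a half-open dyadic interval of length $h$ *good* if $h\ge1/L$ and its center is at distance at least $4h$ from every $\zeta_i$. Bisect $[0,1)$ repeatedly, stopping at good intervals and at intervals shorter than $1/L$.

At each depth at most $9\deg R$ intervals are split, and there are at most $2+\log_2L$ depths. The final partition therefore has polynomially many intervals. A short interval contains at most one grid point $j/L$, where we evaluate $I$ directly.

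*Interpolation.* Let $J$ be a good interval of length $h$. The concentric open disc of radius $3h$ contains no zero of $R$. Cauchy's estimate gives $|I^{(N)}|/N!\le\Gamma(2h)^{-N}$ on $\overline J$. The interpolant of $I$ at $N$ equally spaced nodes of $\overline J$ therefore has error at most $\Gamma2^{-N}$. Choose $N=\mathrm{poly}$, $N\ge2$, so that this is at most $\eta$.

Errors in the node values are amplified by at most $N^N$, so we compute those values within $\eta N^{-N}$. Faulhaber's formulas then sum the resulting rational polynomial exactly over the grid points of $J$, in polynomial time. The total error in the average is at most $4\eta=2^{-k}$. ∎

## III. Open-loop interval estimator for LTI systems

### A. Computing the best interval estimator

**Theorem 1.** Under Assumption 1, one can compute in time $K^{1-1/m}\,\mathrm{poly}(\ell)$ rational vectors $\underline z,\overline z$ such that
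$$
\underline x(t)-2^{-k}\mathbf 1\le\underline z\le\underline x(t),\qquad
\overline x(t)\le\overline z\le\overline x(t)+2^{-k}\mathbf 1 .
$$
In particular, the time is polynomial if $m=1$, and hence if $n\le3$.

If $A$ is Hurwitz and $p_w$ is constant, the steady-state radius $p_x(\infty)$ can be computed within $2^{-k}$ under the same time bound, with $t=\infty$ in Definition 1.

The proof rests on the following proposition.

### B. Integration along almost periods

**Proposition 1.** Fix an instance satisfying Assumption 1. Let $\xi,b\in\mathbb Q^n$, $\phi\in\mathbb Q[\tau]$ and rationals $0\le\tau_0<\tau_1\le t$ have length $\mathrm{poly}(\ell)$, and let $k'=\mathrm{poly}(\ell)$. Then
$$
\int_{\tau_0}^{\tau_1}\big|\phi(\tau)\,\xi^\top e^{A\tau}b\big|\,d\tau
$$
can be computed within $2^{-k'}$ in time $K^{1-1/m}\mathrm{poly}(\ell)$.

*Proof.* Write the function inside the absolute value as $\sum_\lambda P_\lambda(\tau)e^{\lambda\tau}$, now with scalar polynomials. Put $\eta=2^{-k'}/(8(1+t))$.

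*Step 1: removing extinct modes.* Choose an integer $E=\mathrm{poly}$, $E\ge1$, such that $\sum_\lambda|P_\lambda|\le\eta e^E$ on $[0,t]$. For $\operatorname{Re}\lambda<0$, choose a rational number
$$
\tau_\lambda=\tau_{\bar\lambda}\in\big[E/|\operatorname{Re}\lambda|,\ 2E/|\operatorname{Re}\lambda|\big],
$$
and delete the term of $\lambda$ for $\tau>\tau_\lambda$. The uniform error is at most $\eta$.

The points $\tau_\lambda$ cut $[\tau_0,\tau_1]$ into at most $n+1$ segments. On a segment of length $T$, every remaining mode satisfies
$$
T|\operatorname{Re}\lambda|\le2E,\qquad T|\operatorname{Im}\lambda|\le2EQ_\lambda .
$$
After rescaling the segment to $[0,1]$, the function takes the form
$$
g(\theta)=\sum_\lambda \tilde P_\lambda(\theta)\exp\big(\sigma_\lambda\theta+2\pi\mathrm i\,\nu_\lambda\theta\big). \tag{3}
$$
For a lightly damped mode we take $\sigma_\lambda=T\operatorname{Re}\lambda$ and $\nu_\lambda=T\operatorname{Im}\lambda/(2\pi)$. For the other modes we take $\sigma_\lambda=T\lambda$ and $\nu_\lambda=0$. Thus $\operatorname{Re}\sigma_\lambda\le0$, $|\sigma_\lambda|\le\mathrm{poly}$ and $|\nu_\lambda|\le EK$, and the $|\nu_\lambda|$ take at most $m$ nonzero values.

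Round all parameters of (3) to polynomially many digits, preserving conjugate symmetry and these properties, with a further uniform error of at most $\eta$. It now suffices to compute $\int_0^1|g|$ within $3\eta$ on each segment, since the total error is then at most $5\eta t<2^{-k'}$.

*Step 2: finding an almost period.* Let $\nu=\max_\lambda|\nu_\lambda|$. If $\nu\le1$, Taylor expansion approximates $g$ within $\eta$ by a rational polynomial of polynomial length, and Lemma 2 applies with $L=1$.

Suppose $\nu>1$. Dirichlet's simultaneous approximation theorem states that, for $d$ real numbers $\alpha_i$ and $0<\epsilon<1$, some integer $1\le q\le\epsilon^{-d}$ brings every $q\alpha_i$ within $\epsilon$ of an integer. The ratios $|\nu_\lambda|/\nu$ take at most $m-1$ values other than $0$ and $1$. Hence there is an integer $q$ with
$$
1\le q\le\nu^{1-1/m},\qquad q\nu_\lambda/\nu\in\mathbb Z+\epsilon_\lambda,\qquad|\epsilon_\lambda|\le\nu^{-1/m}. \tag{4}
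$$
We find it by trying $q=1,2,\dots$. Each test $\nu|\epsilon_\lambda|^m\le1$ is a rational comparison.

Divide $[0,1]$ into $\lfloor\nu\rfloor$ cells of length $1/\nu$ and a shorter remainder. The remainder is handled by Taylor expansion as above. Sort the cell indices into residue classes modulo $q$. Cut each class into runs of $\lceil\nu^{1/m}\rceil$ consecutive members, with at most one shorter run per class. The number of runs is at most
$$
q+\nu^{1-1/m}\le2\nu^{1-1/m}. \tag{5}
$$

*Step 3: summing one run.* Consider a run $j_0+qj$, $0\le j<L$. For $(u,s)\in[0,1]^2$, put $\theta=(j_0+qLu+s)/\nu$ and
$$
G(u,s)=\sum_\lambda\tilde P_\lambda(\theta)\exp\Big(\sigma_\lambda\theta+2\pi\mathrm i\Big[\frac{\nu_\lambda}{\nu}(j_0+s)+\epsilon_\lambda Lu\Big]\Big).
$$
By (4), $G(j/L,s)=g\big((j_0+qj+s)/\nu\big)$. The run therefore contributes
$$
\frac L\nu\cdot\frac1L\sum_{j=0}^{L-1}\int_0^1|G(j/L,s)|\,ds. \tag{6}
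$$

We have $qL\le2\nu$ and $|\epsilon_\lambda|L\le2$. Each exponent in $G$ is thus affine in $(u,s)$, with slopes of modulus at most $2|\sigma_\lambda|+4\pi=\mathrm{poly}$ and a constant term of nonpositive real part. Taylor expansion and rounding give, in polynomial time, a polynomial within $\eta$ of $G$ on $[0,1]^2$. Since $G(j/L,s)$ is real, we may keep only the real part of this polynomial.

Lemma 2 now gives the average in (6) within $2\eta$ in polynomial time. Rounding all these averages to a common dyadic precision adds at most $\eta$. The weights $L/\nu$ and the length of the remainder sum to one, so the error on $[0,1]$ is at most $3\eta$. The time bound follows from (4), (5) and $\nu\le EK$. ∎

*Proof of Theorem 1.* The vectors $c_x(t)$ and $|e^{At}|p_x(0)$ have closed forms that can be evaluated in polynomial time by Lemma 1. Since $p_w\ge0$, each entry of the remaining integral in (2) is a sum of polynomially many integrals covered by Proposition 1, one per input and polynomial piece. Evaluate both endpoints within $2^{-k-1}$ and move them outward by $2^{-k-1}$.

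If $A$ is Hurwitz and $p_w$ is constant, Lemma 1 provides a horizon $t=2^{\mathrm{poly}}$ with $|p_x(t)-p_x(\infty)|\le2^{-k-1}\mathbf 1$. Passing to this horizon, with accuracy $2^{-k-1}$, increases neither $K$ nor $m$. ∎

**Remark 1.** Theorem 1 evaluates the estimator at a given time from the record of input bounds. It does not provide a finite-dimensional recursion. When $A$ is Hurwitz, the computed bounds inherit the bounded-input bounded-output property of (2).

## IV. Closed-loop state estimator for LTI systems

Suppose that measurements
$$
y_j=Cx(t_j)+v_j,\qquad|v_j|\le p_{v,j},\qquad j=1,\dots,r,
$$
are available at times $0\le t_1<\dots<t_r\le t$. The data $C,t_j,y_j,p_{v,j}$ are rational and count toward $\ell$.

For $\rho\ge0$, let $[\underline x^\rho,\overline x^\rho]$ be the smallest box containing $x(t)$ for every admissible trajectory satisfying
$$
|y_j-Cx(t_j)|\le p_{v,j}+\rho\mathbf 1,\qquad j=1,\dots,r. \tag{7}
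$$
The measurements are *consistent* if such a trajectory exists for $\rho=0$. Every guaranteed interval estimator based on these data, whatever its structure, returns a box containing $[\underline x^0,\overline x^0]$. For $r=0$ this box is (2).

**Theorem 2.** Let Assumption 1 hold, let the measurements be consistent, and put $\rho=2^{-k}$. In time $K^{1-1/m}\mathrm{poly}(\ell)$ one can compute rational vectors $\underline z,\overline z$ with
$$
[\underline x^0,\overline x^0]\subset[\underline z,\overline z]\subset[\underline x^\rho-\rho\mathbf 1,\ \overline x^\rho+\rho\mathbf 1].
$$

*Proof.* We construct $\overline z_i$. The lower bound follows on replacing $e_i$ by $-e_i$. For multipliers $\zeta=(\zeta_1,\dots,\zeta_r)$, define the row vector
$$
\psi(\tau)=e_i^\top e^{A(t-\tau)}-\sum_{j:\,t_j\ge\tau}\zeta_j^\top Ce^{A(t_j-\tau)}
$$
and the convex function
$$
\begin{aligned}
\varphi(\zeta)={}&\psi(0)c_x(0)+|\psi(0)|p_x(0)+\int_0^t\big(\psi Bc_w+|\psi B|p_w\big)\,d\tau\\
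&+\sum_j\big(\zeta_j^\top y_j+|\zeta_j|^\top p_{v,j}\big).
\end{aligned}
$$
By variation of constants and [1, Lemma 1], $\varphi(\zeta)$ is the maximum over admissible trajectories of
$$
x_i(t)+\sum_j\big[\zeta_j^\top(y_j-Cx(t_j))+|\zeta_j|^\top p_{v,j}\big]. \tag{8}
$$
In particular, $\varphi(\zeta)\ge\overline x_i^0$ for every $\zeta$.

The attainable vectors $(x_i(t),Cx(t_1),\dots,Cx(t_r))$ form a compact convex set. Expression (8) is affine in this vector and convex in $\zeta$. Choose an integer $R=2^{\mathrm{poly}}$ with $R\ge\max\{1,2p_{x,i}(t)/\rho\}$. The minimax theorem gives
$$
\min_{\|\zeta\|_\infty\le R}\varphi(\zeta)=\max_{x\ \mathrm{admissible}}\Big[x_i(t)-R\sum_j\big\|(|y_j-Cx(t_j)|-p_{v,j})_+\big\|_1\Big].
$$
A consistent trajectory has zero penalty, and $x_i(t)$ varies by at most $2p_{x,i}(t)$ over admissible trajectories. At a maximizer, the sum of violations is therefore at most $2p_{x,i}(t)/R\le\rho$. This maximizer satisfies (7), so the minimum is at most $\overline x_i^\rho$.

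Cut $[0,t]$ at the sampling times and the breakpoints of the input bounds. On a piece with right endpoint $t'$, we have $\psi(\tau)=\psi(t')e^{A(t'-\tau)}$. After rounding $\psi(t')$, Proposition 1 evaluates $\varphi$ to polynomially many digits, at any rational point of polynomial length, in time $K^{1-1/m}\mathrm{poly}(\ell)$. Moreover, $\varphi$ has Lipschitz constant $2^{\mathrm{poly}}$.

A convex function with such a Lipschitz constant can be minimized over the cube within $\rho/2$ using polynomially many approximate evaluations and polynomial additional time [19, Theorem 4.3.13]. We obtain $\zeta$ with $\varphi(\zeta)\le\overline x_i^\rho+\rho/2$, and return an upper approximation of $\varphi(\zeta)$ within $\rho/2$. ∎

## V. Hardness results

### A. Four states

**Theorem 3.** Computing $p_{x,1}(1)$ within $2^{-k}$, with $k$ written in unary, is #P-hard under polynomial-time Turing reductions. This holds for rational Hurwitz systems with $n=4$, $n_w=1$, $p_x(0)=0$ and $p_w\equiv1$. The same is true of $p_{x,1}(\infty)$.

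We reduce from counting partitions. Given positive integers $\beta_1,\dots,\beta_d$ with $d\ge3$, let $\mathcal N$ be the number of $\epsilon\in\{-1,1\}^d$ such that $\sum_i\epsilon_i\beta_i=0$. Computing $\mathcal N$ is #P-hard [20]. Let $W$ be the least power of two exceeding $\sum_i\beta_i$, $2^{d+1}$ and a sufficiently large absolute constant.

The first step is the construction of [14], arranged to leave a gap between small and large solutions.

**Lemma 3.** One can compute in polynomial time integers $a,b,H$ with
$$
-b\le a<0,\qquad b\le H^2,\qquad 1\le H\le W^{5d},
$$
such that $z^2\equiv a\pmod b$ has exactly $\mathcal N$ integer solutions with $|z|<(W^2-1)H$. All of them satisfy $|z|\le H$.

*Proof.* Let $P_i$ be the least power of the $i$-th odd prime that is at least $W^4$. That prime is at most $2^{d+1}$, so $P_i\le W^5$. Put $P=\prod_iP_i$.

Choose $\mu_i\in\{1,\dots,2W\}$ coprime to $P_i$ such that $\theta_i=\mu_iP/P_i$ is congruent to $\beta_i$ modulo $W$. This is possible because the congruence has two solutions differing by $W$, and they are not both divisible by the same odd prime. Let $H=\sum_i\theta_i$ and $b=PW^2$. Then
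$$
H\le 2dP/W^3\le P/W^2,\qquad H^2\ge\theta_1\theta_2\ge PP_3\ge b .
$$
Choose $a\in[-b,0)$ with $a\equiv H^2\pmod P$ and $a\equiv0\pmod{W^2}$.

Modulo the odd prime power $P_i$, $H\equiv\theta_i$ is a unit, so the square roots of $H^2$ are exactly $\pm\theta_i$. Thus $z^2\equiv a\pmod b$ if and only if $W$ divides $z$ and $z\equiv\sum_i\epsilon_i\theta_i\pmod P$ for a sign vector $\epsilon$, which is then unique.

If $|z|<(W^2-1)H\le P-H$, the last congruence is an equality, and $|z|\le H$. Finally, $W$ divides $\sum_i\epsilon_i\theta_i$ exactly when $\sum_i\epsilon_i\beta_i=0$, because $W>\sum_i\beta_i$. ∎

*Proof of Theorem 3.* We build a response with one near-double zero for each solution in Lemma 3, and count these zeros through a second difference of the radius. All $O(\cdot)$ constants are absolute, and $o(1)$ tends to zero uniformly as $W\to\infty$.

*Parameters.* Set
$$
L=W^3\lceil H^2/b\rceil,\qquad M=4W^3H^2,\qquad q=(M^3+1)^4,
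$$
$$
\delta=q^{-5/2},\qquad T=q(L+\tfrac12),\qquad\kappa=W/T .
$$
Then $M$ is even, $q$ is odd, $\ln q=O(\ln^2W)$, and $b(L+1)\le M<(W^2-1)^2H^2$. By Lemma 3, the equation
$$
z^2=a+bj,\qquad 0\le j\le L, \tag{9}
$$
has exactly $\mathcal N$ integer solutions $(z,j)$. Each satisfies $|2z|\le M$ and $1\le j\le2L/W^3$.

Define
$$
\alpha(\tau)=\exp\Big(-\frac{2\pi^2}{q^2}\Big(a+\frac{b\tau}q\Big)\Big),\qquad g(\tau)=\cos\frac{\pi\tau}q,\qquad f(\tau)=\alpha(\tau)\cos\pi\tau-g(\tau),
$$
and let $h_\sigma(\tau)=e^{-\kappa\tau}\big(f(\tau)+\sigma\delta g(\tau)\big)$ for $\sigma\in\{-1,0,1\}$. For $T'\in\{T,\infty\}$, put
$$
S=\int_0^{T'}\big(|h_1|+|h_{-1}|-2|h_0|\big)\,d\tau=2\int_0^{T'}e^{-\kappa\tau}\big(\delta|g|-|f|\big)_+\,d\tau. \tag{10}
$$
We claim that
$$
S=\frac{8\sqrt2}{3\pi}\,\delta^{3/2}\big(\mathcal N+o(1)\big). \tag{11}
$$

The part of (10) beyond $T$ is at most $2\delta Te^{-W}=o(\delta^{3/2})$. On $[0,T]$, write $\tau=qj+u$ with $0\le j\le L$ and $|u|\le q/2$. Since $q$ is odd,
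$$
(-1)^jf=\alpha\cos\pi u-\cos(\pi u/q),\qquad\alpha=1+O(M/q^2),\qquad\alpha'=O(M/q^3). \tag{12}
$$

*Contribution of the windows.* A *window* is a set of the form $\{qj+2z+s:|s|\le1/q\}\cap[0,T]$, with $z$ an integer and $|2z|\le M$. On a window, Taylor expansion gives
$$
(-1)^jf=\frac{2\pi^2}{q^2}(z^2-a-bj)-\frac{\pi^2s^2}2+O(M^2/q^3).
$$
If (9) fails, then $|f|\ge q^{-2}>\delta$, and the window contributes nothing to (10).

If (9) holds, the whole window lies in $[0,3T/W^3]$. There $e^{-\kappa\tau}=1-O(W^{-2})$ and
$$
\delta|g|-|f|=\delta\big(1+O(M^2q^{-1/2})\big)-\pi^2s^2/2 .
$$
We have $\sqrt\delta=o(1/q)$ and $\int_{\mathbb R}(\delta-\pi^2s^2/2)_+\,ds=\frac{4\sqrt2}{3\pi}\delta^{3/2}$. The window therefore contributes
$$
\frac{8\sqrt2}{3\pi}\,\delta^{3/2}\big(1+O(W^{-2})\big).
$$
Since $\mathcal N\le W$, the windows together give the right-hand side of (11).

*Contribution of the rest.* Take $\tau\in[0,T]$ outside the windows with $|f(\tau)|\le\delta$. There are two cases.

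- If $|u|\le M$, then (12) forces $\cos\pi u>0$. The distance from $u$ to the nearest even integer lies in $(1/q,1/2)$, so $|\sin\pi u|\ge2/q$.
- If $|u|>M$, then
$$
\alpha^2\sin^2\pi u\ge\alpha^2-\cos^2(\pi u/q)-3\delta\ge4u^2/q^2-O(M/q^2),
$$
so $|\sin\pi u|\ge|u|/q$.

In both cases $|\sin\pi u|\ge(1+|u|)/(Mq)$. Differentiating (12) gives
$$
(-1)^jf'=-\pi\alpha\sin\pi u+O\big((1+|u|)/q^2\big).
$$
Hence $f'$ has the sign of $-\sin\pi\tau$, and $|f'|\ge(1+|u|)/(Mq)$.

Remove the windows from $[0,T]$, and cut what remains at the integers and at the points $q(j+\frac12)$. On each resulting interval, $f'$ has a single strict sign on the set $\{|f|\le\delta\}$. Each value in $[-\delta,\delta]$ is therefore taken at most once. By change of variables, this set has measure at most $2\delta Mq/(1+\inf|u|)$ within the interval.

For each $j$ these bounds sum to $O(\delta Mq\ln q)$, and there are $L+1\le M$ values of $j$. The remaining contribution to (10) is thus
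$$
O(\delta^2M^2q\ln q)=\delta^{3/2}\,O(M^2q^{-1/4}\ln q)=o(\delta^{3/2}).
$$
This proves (11).

*Realization.* Put $\gamma=2\pi^2b/q^3$ and
$$
A_0=\operatorname{diag}\left(\begin{bmatrix}-\kappa-\gamma&\pi\\-\pi&-\kappa-\gamma\end{bmatrix},\begin{bmatrix}-\kappa&\pi/q\\-\pi/q&-\kappa\end{bmatrix}\right),\qquad
B_\sigma=\begin{bmatrix}\alpha(0)\\0\\\sigma\delta-1\\0\end{bmatrix}.
$$
Then $h_\sigma(\tau)=(e_1+e_3)^\top e^{A_0\tau}B_\sigma$. Taking $x_1+x_3$ as the first state coordinate gives $p_{x,1}(T')=\int_0^{T'}|h_\sigma|$.

Round $\gamma$, $\pi$, $\pi/q$ and $\alpha(0)$ to rationals within $\eta=\delta^2\kappa^2$. The matrix stays Hurwitz. Each $h_\sigma$ changes by $O\big(\eta(1+\tau)e^{-\kappa\tau/2}\big)$, so each radius changes by $O(\delta^2)$. All data have polynomial length.

By (10) and (11), three evaluations of the radius within $\delta^2$ determine the integer $\mathcal N$. Taking $T'=\infty$ proves the steady-state claim. Taking $T'=T$ and multiplying both system matrices by $T$ proves the claim at time $1$. ∎

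**Remark 2.** The steady-state radius in Theorem 3 is a peak-to-peak gain. Hence the gain $\int_0^\infty|\xi^\top e^{A\tau}b|\,d\tau$ of a rational Hurwitz system can be computed to $k$ digits in polynomial time for orders up to three, by Proposition 1 and truncation, and is #P-hard to compute for order four. The hardness concerns time polynomial in the number of digits. It does not exclude algorithms polynomial in the reciprocal of the error.

### B. Many frequencies

The strong exponential time hypothesis (SETH) [21] asserts that, for every $\varepsilon>0$, there is an $r$ such that satisfiability of $r$-CNF formulas in $d$ variables cannot be decided in time $O(2^{(1-\varepsilon)d})$.

**Proposition 2.** Under SETH, there is no $\varepsilon\in(0,1)$ for which the problem of Theorem 1 can be solved in time $K^{1-\varepsilon}\mathrm{poly}(\ell)$. This holds even for Hurwitz systems with $n_w=1$, $p_x(0)=0$ and $p_w\equiv1$.

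*Proof.* Fix $r$ and an integer $G$, to be chosen later. Consider an $r$-CNF formula with $d$ variables and $N_c=O(d^r)$ clauses. Split the variables into $G$ groups of size at most $d'=\lceil d/G\rceil$. For $i=1,\dots,G$, choose a prime $P_i\in(2^{d'+i-1},2^{d'+i}]$, and map the residues modulo $P_i$ onto the assignments of group $i$. Every integer then encodes an assignment, and every assignment is encoded in $[0,P)$, where $P=\prod_iP_i=O(2^d)$.

The indicator that a given clause is violated is periodic on the integers, with period at most some $\Pi=O(2^{rd/G})$. Interpolate it by the real part of its discrete Fourier expansion, using frequencies in $(-\pi,\pi]$. Let $U$ be the sum of these interpolants. At integers, $U$ counts the violated clauses, and $|U'|\le\Lambda:=4N_c\Pi$ everywhere. Put
$$
f(\tau)=U(\tau)-\tfrac12+\Lambda^2\sin^2\pi\tau,\qquad h(\tau)=e^{-\tau/P}f(\tau).
$$
Let $s$ be the distance from $\tau$ to the nearest integer. If the formula is unsatisfiable, then $f\ge\frac12-\Lambda s+4\Lambda^2s^2>0$ everywhere. If it is satisfiable, then $f\le-\frac14$ within distance $1/(10\Lambda)$ of some integer in $[0,P)$. Therefore $\int_0^P|h|-\int_0^Ph$ is zero in the first case and at least $1/(60\Lambda)$ in the second. The integral of $h$ has a closed form.

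As in the proof of Theorem 3, $h$ is the first component of the impulse response of a Hurwitz system of order $O(N_c\Pi)$, and its parameters can be rounded to $O(d+\log\Lambda)$ digits without closing this gap. The resulting instance has $K=O(2^d)$. Its size and construction time are $(dN_c\Pi)^{O(1)}$, with an absolute exponent.

The supposed algorithm would thus decide satisfiability in time $2^{(1-\varepsilon)d+O(rd/G)}$, up to a factor polynomial in $d$. For each $r$, a sufficiently large $G$ makes this $O(2^{(1-\varepsilon/2)d})$, contradicting SETH. ∎

## VI. Conclusion

Under Assumption 1, the tightest interval estimator of [1] can be computed to any guaranteed precision in time $K^{1-1/m}$ times a polynomial. The same holds with finitely many sampled measurements, up to an exponentially small relaxation of the noise bounds. The time is polynomial for one lightly damped frequency, and hence for three states, while two oscillators already make the problem #P-hard.

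Three questions remain open. We have not shown that the exponent $1-1/m$ is optimal for any fixed $m\ge2$. Continuously recorded measurements are not covered. Finally, the polynomial factor has not been optimized and the algorithm has not been implemented, so its practical range is unknown.
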